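# Determination of Cone-Convex Maps by Cone-Henig Subdifferentials in Finitely Many Directions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cone-Henig subdifferential is a set of linear functionals which depends on a direction in the interior of the ordering cone. For a closed pointed convex cone with a base and nonempty interior in a locally convex space, we ask how many directions determine every continuous single-valued cone-convex map up to an additive constant. All directions together always suffice. Finitely many suffice if and only if the range space has finite dimension $m$ and any two linear hyperplanes which together cover the extreme rays of the dual cone have no common nonzero point in that cone. The least number of directions then lies between $m$ and $m(m+1)/2$. The lower bound is attained by all smooth cones and all strictly convex cones, and the upper bound is asymptotically sharp. For the Pareto cone with three or more criteria, no finite number suffices.

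**Keywords:** Cone-convex mapping; Henig efficiency; Subdifferential; Integration; Disjointness.

**MR Subject Classification:** 90C29, 90C48, 49J52, 52A20

## 1. INTRODUCTION

A basic fact of convex analysis is that a function can be recovered from its subgradients. Rockafellar [1] proved that proper lower semicontinuous convex functions on a Banach space with the same subdifferential differ by a constant. Extensions were given by Thibault and Zagrodny [2], Wu and Ye [3], and others. In vector optimization, subgradients are usually linear operators, as in Tanino [4] and Luc, Tan and Tinh [5]. Building on the proper efficiency of Henig [6], in the form used by Gong [7], Yu [8] defined a subdifferential whose elements are linear functionals. It tests a map only against the rank-one operators $x\mapsto\varphi(x)p$, where $p$ is a fixed interior point of the ordering cone $D$.

One direction $p$ therefore gives only a partial view of the map. The purpose of this paper is to find the least number $\kappa(D)$ of directions which determine every continuous single-valued $D$-convex map up to a constant. We know of no earlier integration theorem for this subdifferential.

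The answer involves disjointness in ordered vector spaces, introduced by van Gaans and Kalauch [9] and described through extreme functionals by Kalauch, Lemmens and van Gaans [10]. The closest results on recovery come from real phase retrieval. Balan, Casazza and Edidin [11] showed that the moduli of finitely many linear functionals determine a vector up to sign exactly when no two hyperplanes cover the functionals. Han, Juste, Li and Sun [12] showed that minimal families of this kind in dimension $m$ have between $2m-1$ and $m(m+1)/2$ members. We borrow the use of quadratic forms from that theory. Our measurements, however, are maxima over the whole dual cone, and both the criterion and the lower bound are different.

Section 2 contains the definitions and some lemmas. In Section 3 we show that the set of all directions is determining, characterize the cones with $\kappa(D)<\infty$, and prove the bounds and their sharpness. We also show that, in finite dimension $m\ge2$, the Lorentz cones are the only cones for which every basis of interior directions is determining.

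## 2. HENIG EFFICIENCY AND SCALARIZATION

Throughout, $X$ and $Y$ are nonzero real Hausdorff locally convex spaces, and $D\subset Y$ is a closed pointed convex cone with $\operatorname{int}D\neq\emptyset$. We fix a base $B$ of $D$, that is, a convex set with $D=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$. Put
$$D^+=\{\psi\in Y^*:\psi\ge0\text{ on }D\},\qquad D^\Delta(B)=\{\psi\in Y^*:\inf\psi(B)>0\}.$$
Fix $\psi_B\in D^\Delta(B)$. Let $\Omega$ be the family of open convex circled neighborhoods of $0$ on which $|\psi_B|<\frac12\inf\psi_B(B)$.

Fix $e\in\operatorname{int}D$ and let
$$\Sigma=\{\psi\in D^+:\psi(e)=1\}.$$
This set is convex and weak* compact. Its set $E$ of extreme points separates the points of $Y$, because $D$ is closed and pointed. We write $\|y\|=\max_{\psi\in\Sigma}|\psi(y)|$.

For $p\in\operatorname{int}D$ we use the continuous sublinear functional of Gerth and Weidner [13],
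$$\xi_p(y)=\min\{t\in\mathbb R:tp-y\in D\}=\max_{\psi\in\Sigma}\frac{\psi(y)}{\psi(p)}=\max_{\psi\in E}\frac{\psi(y)}{\psi(p)}.\tag{2.1}$$
The last equality holds because the maximizers form a nonempty closed face of $\Sigma$. The range of $\psi(y)/\psi(p)$ over $\Sigma$ is the interval
$$I_p(y)=[-\xi_p(-y),\ \xi_p(y)].$$
It is a single point exactly when $y\in\mathbb Rp$.

**Definition 2.1** (see Ref. [7]). A point $y_0\in C\subset Y$ is Henig efficient, written $y_0\in HE[C,B]$, if $C-y_0$ does not meet $-\operatorname{int}\operatorname{cone}(B+U)$ for some $U\in\Omega$.

**Definition 2.2** (see Ref. [8]). For $F:X\to2^Y$, $\bar y\in F(\bar x)$ and $p\in\operatorname{int}D$, the cone-Henig subdifferential is
$$\partial_HF(\bar x,\bar y)_p=\Big\{\varphi\in X^*:\bar y-\varphi(\bar x)p\in HE\Big[\bigcup_{x\in X}(F(x)-\varphi(x)p),B\Big]\Big\}.$$
If $F(x)=\{f(x)\}$, we denote it by $\partial_Hf(\bar x)_p$.

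The map $F$ is $D$-convex if $\{(x,y):y\in F(x)+D\}$ is convex.

**Lemma 2.1** (see Ref. [8], Theorem 3.3). Let $F$ be $D$-convex. Then $\varphi\in\partial_HF(\bar x,\bar y)_p$ if and only if some $\psi\in D^\Delta(B)$ with $\psi(p)=1$ satisfies $\psi(y-\bar y)\ge\varphi(x-\bar x)$ whenever $y\in F(x)$. In particular, for a single-valued $D$-convex map,
$$\partial_Hf(x)_p=\bigcup\{\partial(\psi\circ f)(x):\psi\in D^\Delta(B),\ \psi(p)=1\}.\tag{2.2}$$

**Proof.** Let $C=\bigcup_x(F(x)-\bar y-\varphi(x-\bar x)p)$. This set misses $-\operatorname{int}\operatorname{cone}(B+U)$ if and only if the convex set $C+D$ does. By separation, this means that some nonzero $\psi\in Y^*$ is nonnegative on $C$ and on $B+U$. A nonzero $\psi$ is nonnegative on $B+U$ for some $U\in\Omega$ exactly when $\inf\psi(B)>0$. ∎

We also use the following fact [14, Theorem 2.4.9]. A continuous convex function $h:X\to\mathbb R$ has nonempty subdifferentials, and its directional derivative is $h'(x;v)=\max\{\varphi(v):\varphi\in\partial h(x)\}$.

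**Lemma 2.2.** Let $y\in Y$ and $p\in\operatorname{int}D$, and let ri denote the relative interior.

(a) If $f(x)=\varphi_0(x)y$ with $\varphi_0\in X^*$, then $\partial_Hf(x)_p=\{t\varphi_0:t\in\operatorname{ri}I_p(y)\}$ for all $x$.

(b) If $f:X\to Y$ is continuous and $D$-convex, and $t\mapsto f(x+tv)$ has derivative $y$ at $0$, then $\{\varphi(v):\varphi\in\partial_Hf(x)_p\}=\operatorname{ri}I_p(y)$.

**Proof.** In (b), every $\varphi\in\partial(\psi\circ f)(x)$ satisfies $\varphi(v)=\psi(y)$. By (2.2), both assertions follow once we show that
$$J=\{\psi(y)/\psi(p):\psi\in D^\Delta(B)\}$$
equals $\operatorname{ri}I_p(y)$. The set $J$ is a subinterval of $I_p(y)$. It is dense there, since $\psi+\varepsilon\psi_B\in D^\Delta(B)$ for $\psi\in D^+$ and $\varepsilon>0$.

If $J$ contains an endpoint $t$, then some $\psi\in D^\Delta(B)$ vanishes at $tp-y\in D\cup(-D)$. Hence $y=tp$ and $I_p(y)=\{t\}$. ∎

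**Definition 2.3** (see Refs. [9, 10]). Two vectors $y,z\in Y$ are *disjoint* if $\psi(y)\psi(z)=0$ for every $\psi\in E$.

**Lemma 2.3.** If $y,z$ are disjoint and $y\notin D\cup(-D)$, then some $\psi\in\Sigma$ vanishes at both $y$ and $z$.

**Proof.** By (2.1), there are $\psi',\psi''\in E$ with $\psi'(y)>0>\psi''(y)$. Both vanish at $z$, and a convex combination of them vanishes at $y$. ∎

Suppose now that $\dim Y<\infty$. A point $\psi\in\Sigma$ is exposed if, for some $q\in D$, it is the only point of $\Sigma$ vanishing at $q$. We then say that $q$ exposes $\psi$. By Straszewicz's theorem [15, Theorem 18.6], the exposed points form a dense subset of $E$. In particular, they span $Y^*$. For $\psi\in\Sigma$, put
$$L(\psi)=\operatorname{span}\{d\in D:\psi(d)=0\}\subset\ker\psi .$$

## 3. DETERMINING SETS OF DIRECTIONS

**Definition 3.1.** A nonempty set $P\subset\operatorname{int}D$ is *determining* if any two continuous $D$-convex maps $f,g:X\to Y$ with
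$$\partial_Hf(x)_p=\partial_Hg(x)_p\qquad\text{for all }x\in X,\ p\in P$$
differ by a constant. We denote by $\kappa(D)$ the least size of a finite determining set, and put $\kappa(D)=\infty$ if there is none.

When $\dim Y<\infty$, a finite set $P$ is *stable* with constant $M$ if
$$\|y-y'\|\le M\,d_P(y,y')\quad\text{for all }y,y'\in Y,$$
where
$$d_P(y,y')=\max_{p\in P,\ s=\pm1}|\xi_p(sy)-\xi_p(sy')|.$$

**Example 3.1.** Let $X=\mathbb R$, $D=\mathbb R^3_+$ and $f_t(x)=(x,-x,tx)$. For $p=(p_1,p_2,p_3)$ and $0\le t\le p_3/p_1$, Lemma 2.2 gives
$$\partial_Hf_t(x)_p=(-1/p_2,\ 1/p_1).$$
Hence finitely many directions cannot distinguish $f_t$ from $f_0$ when $t>0$ is small, and $\kappa(\mathbb R^3_+)=\infty$. The interval is open, so the closedness assertion of [8, Proposition 3.4] does not hold in general. We do not use that assertion.

**Proposition 3.1.** Let $P\subset\operatorname{int}D$ be nonempty.

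(1) If $P$ is determining, then $y\mapsto(I_p(y))_{p\in P}$ is injective.

(2) If $\dim Y<\infty$, the converse holds. In particular, stable sets are determining.

(3) Let $\dim Y<\infty$, let $X$ be normed, and let $P$ be stable with constant $M$. Let $f,g:X\to Y$ be continuous and $D$-convex. If the Hausdorff distance between $\partial_Hf(x)_p$ and $\partial_Hg(x)_p$ is at most $\delta$ for all $x\in X$ and $p\in P$, then $f-g$ is $M\delta$-Lipschitz.

**Proof.** For (1), apply Lemma 2.2(a) to $\varphi_0(\cdot)y$ and $\varphi_0(\cdot)y'$ with $\varphi_0\ne0$.

For (2) and (3), fix $x,v\in X$. Since $D^+$ contains a basis of $Y^*$, the curves $t\mapsto f(x+tv)$ and $t\mapsto g(x+tv)$ have convex coordinates. They are therefore locally Lipschitz, with derivatives $y(t)$ and $y'(t)$ outside a countable set.

By Lemma 2.2(b), in case (2) we have $y(t)=y'(t)$. In case (3) we have $d_P(y(t),y'(t))\le\delta\|v\|$, and so $\|y(t)-y'(t)\|\le M\delta\|v\|$. Integration over $[0,1]$ gives both assertions. ∎

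The first theorem needs no restriction on the dimension.

**Theorem 3.1.** The set $\operatorname{int}D$ is determining.

**Proof.** *Step 1: For $\psi_0\in E$ and $y\in Y$,*
$$\rho(y):=\inf\{\psi_0(u):u\in D,\ u-y\in D\}=\max\{\psi_0(y),0\}.\tag{3.1}$$
This property of extreme functionals is classical, and we recall the argument. The inequality $\ge$ is clear.

The function $\rho$ is finite and sublinear, so there is a linear $\chi\le\rho$ with $\chi(y)=\rho(y)$. Since $\rho=0$ on $-D$ and $\rho\le\psi_0$ on $D$, we have $0\le\chi\le\psi_0$ on $D$. In particular $\chi$ is continuous, because $\operatorname{int}D\neq\emptyset$. Extremality gives $\chi=\theta\psi_0$ with $0\le\theta\le1$, and (3.1) follows.

*Step 2: The subdifferentials determine the positive parts of the directional derivatives.* Let $f$ be continuous and $D$-convex. Fix $x,v\in X$ and put
$$a(\psi)=(\psi\circ f)'(x;v)\quad(\psi\in D^+),\qquad \sigma(p)=\sup\{\varphi(v):\varphi\in\partial_Hf(x)_p\}.$$
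We claim that, for $\psi_0\in E$,
$$\max\{a(\psi_0),0\}=\inf\{\psi_0(p):p\in\operatorname{int}D,\ \sigma(p)\le1\}.\tag{3.2}$$
By (2.2), $\sigma(p)\le1$ means that $a(\psi)\le\psi(p)$ for all $\psi\in D^\Delta(B)$. The function $a$ is additive and positively homogeneous. Using $\psi+\varepsilon\psi_B$ and letting $\varepsilon\to0$, we extend this inequality to all $\psi\in D^+$. This proves $\le$ in (3.2).

Conversely, let $c>\max\{a(\psi_0),0\}$. For small $t>0$, the vector $y=(f(x+tv)-f(x))/t$ satisfies $\psi_0(y)<c$. Take $u$ as in (3.1) with $\psi_0(u)<c$, and put $p=u+\varepsilon e$ with $\varepsilon>0$ so small that $\psi_0(p)<c$. Convexity gives $a(\psi)\le\psi(y)\le\psi(p)$ for all $\psi\in D^+$. Thus $\sigma(p)\le1$, and (3.2) is proved.

*Step 3: Integration.* Suppose that $f$ and $g$ have the same subdifferentials, and let $\psi_0\in E$. Apply (3.2) to $v$ and $-v$ at the points of a line $x+\mathbb Rv$. The convex functions $t\mapsto\psi_0(f(x+tv))$ and $t\mapsto\psi_0(g(x+tv))$ then have equal derivatives wherever both are differentiable. Hence $\psi_0\circ(f-g)$ is constant. Since $E$ separates points, $f-g$ is constant. ∎

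Our finite determining sets consist of directions near the boundary of $D$. The next lemma describes the only way in which such a choice can fail.

**Lemma 3.1.** Let $\dim Y<\infty$. Let $\psi_1,\dots,\psi_k\in\Sigma$ span $Y^*$ and be exposed by $q_1,\dots,q_k\in D$. Then either $P_\varepsilon=\{q_1+\varepsilon e,\dots,q_k+\varepsilon e\}$ is stable for all small $\varepsilon>0$, or there are nonzero $y,z\in Y$ with the following two properties.

(a) For every $j$, either $\psi_j(z)=0$ or $y\in L(\psi_j)$.

(b) If $y\in D\cup(-D)$, then some $\psi\in\Sigma$ vanishes at both $y$ and $z$.

**Proof.** Suppose that $P_{\varepsilon_n}$ is not stable, where $1\ge\varepsilon_n\to0$. Write $p_j^n=q_j+\varepsilon_ne$. By homogeneity and symmetry, there are $y_n\ne y_n'$ with
$$\|y_n'\|\le\|y_n\|=1,\qquad d_{P_{\varepsilon_n}}(y_n,y_n')\le\tfrac1n\|y_n'-y_n\|.\tag{3.3}$$
Put $z_n=(y_n'-y_n)/\|y_n'-y_n\|$. For each $j$ and each sign $s=\pm1$, let $\alpha_n^{j,s}$ and $\beta_n^{j,s}$ be maximizers in (2.1) for $\xi_{p_j^n}(sy_n)$ and $\xi_{p_j^n}(sy_n')$, respectively. Passing to a subsequence, we may assume that
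$$y_n\to y,\quad y_n'\to y',\quad z_n\to z,\quad \alpha_n^{j,s}\to\alpha^{j,s},\quad\beta_n^{j,s}\to\beta^{j,s},$$
and that $\xi_{p_j^n}(sy_n)$ has a limit $\ell^{j,s}\in[-\infty,\infty]$. By (3.3), $\xi_{p_j^n}(sy_n')$ has the same limit. Note that $\|y\|=\|z\|=1$.

*Step 1: For all $j$ and $s$,*
$$\alpha^{j,s}(sz)\le0\le\beta^{j,s}(sz).\tag{3.4}$$
Omitting the superscripts $j,s$, the choice of the maximizers gives
$$\frac{\alpha_n(s(y_n'-y_n))}{\alpha_n(p_j^n)}\le\xi_{p_j^n}(sy_n')-\xi_{p_j^n}(sy_n)\le\frac{\beta_n(s(y_n'-y_n))}{\beta_n(p_j^n)}.$$
Both denominators lie in $(0,\|q_j\|+1]$. By (3.3),
$$\alpha_n(sz_n)\le\frac{\|q_j\|+1}{n},\qquad\beta_n(sz_n)\ge-\frac{\|q_j\|+1}{n}.$$
Letting $n\to\infty$ gives (3.4).

*Step 2: For every $j$, either $\psi_j(z)=0$ or both $y$ and $y'$ belong to $L(\psi_j)$.*

Suppose first that $\ell^{j,s}=+\infty$ for some $s$. The numerators in (2.1) are at most $1$ in absolute value, so $\alpha_n^{j,s}(p_j^n)\to0$ and $\beta_n^{j,s}(p_j^n)\to0$. Thus $\alpha^{j,s}$ and $\beta^{j,s}$ vanish at $q_j$, and both equal $\psi_j$. Now (3.4) gives $\psi_j(z)=0$.

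Otherwise there is $c>0$ with $cp_j^n\pm y_n\in D$ for large $n$. Hence $cq_j\pm y\in D$. The functional $\psi_j$ is nonnegative at these two vectors and vanishes at their sum, so it vanishes at each. Therefore $y\in L(\psi_j)$. The same argument applies to $y'$. This proves Step 2, and with it (a).

*Step 3: $y'=y$.* If not, $z$ is a multiple of $y'-y$. Step 2 then gives $\psi_j(z)=0$ for all $j$. This is impossible, because the $\psi_j$ span $Y^*$.

*Step 4: Proof of (b).* Let $sy\in-D$ for a sign $s$. Choose $i$ with $\psi_i(z)\neq0$ and $j$ with $\psi_j(y)\ne0$. By (a), $\psi_i(y)=0$. Thus $\psi_i\neq\psi_j$, and so $\psi_i(q_j)>0$. Consequently
$$\ell^{j,s}\ge\lim_n\frac{\psi_i(sy_n)}{\psi_i(p_j^n)}=0.$$
The denominators $\alpha_n^{j,s}(p_j^n)$ and $\beta_n^{j,s}(p_j^n)$ are positive and bounded. Hence $\alpha^{j,s}(sy)\ge0$ and $\beta^{j,s}(sy')\ge0$. Since $y'=y$ and $sy\in-D$, both functionals vanish at $y$. By (3.4), a convex combination of them also vanishes at $z$. ∎

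We can now characterize the cones for which finitely many directions suffice.

**Theorem 3.2.** We have $\kappa(D)<\infty$ if and only if $m=\dim Y$ is finite and the following condition holds:

$(T)$ If $y,z\in Y$ are nonzero and disjoint, then no $\psi\in\Sigma$ vanishes at both $y$ and $z$.

In this case there is a stable set of at most $m(m+1)/2$ directions, and
$$m\le\kappa(D)\le\frac{m(m+1)}2.$$

**Proof.** *Necessity.* Let $P=\{p_1,\dots,p_k\}$ be determining. Suppose that $Y$ has a subspace of dimension $k+1$. Apply the Borsuk–Ulam theorem to the map $y\mapsto(\xi_{p_j}(y))_{j\le k}$ on a Euclidean unit sphere of that subspace. It gives $y\neq0$ with $\xi_{p_j}(y)=\xi_{p_j}(-y)$ for all $j$. Then $I_{p_j}(y)=I_{p_j}(-y)$ for all $j$, contrary to Proposition 3.1(1). Hence $\dim Y\le k$.

Next, suppose that $y,z$ are nonzero and disjoint, and that $\psi_0\in\Sigma$ vanishes at both. We first observe that
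$$y\notin-D\ \Longrightarrow\ \xi_p(y+tz)=\xi_p(y)\quad\text{for all }p\in P\text{ and all small }|t|.\tag{3.5}$$
Indeed, $\xi_p(y)>0$. At points $\psi\in E$ with $\psi(y)\neq0$, which include the maximizers in $E$, adding $tz$ does not change the quotient in (2.1). At the other points of $E$, the new quotient is at most $\xi_p(tz)$, which is less than $\xi_p(y)$ for small $|t|$.

If $y\notin D\cup(-D)$, apply (3.5) to $y$ and to $-y$. We get $I_p(y+tz)=I_p(y)$ for all $p\in P$ and small $t$, contrary to Proposition 3.1(1). The case $z\notin D\cup(-D)$ is symmetric.

In the remaining case we may change signs so that $y,z\in D$. Then (3.5) applies to $y$. Moreover, $\xi_p(-y-tz)=0$ for all $t\ge0$, the maximum being attained at $\psi_0$. Again $I_p(y+tz)=I_p(y)$ for all $p\in P$ and small $t>0$, a contradiction. Thus $(T)$ holds.

*Sufficiency.* Consider the symmetric bilinear forms $(y,z)\mapsto\psi(y)\psi(z)$, where $\psi$ runs through the exposed points of $\Sigma$. Choose exposed points $\psi_1,\dots,\psi_k$ whose forms are a basis of the span of all these forms. Then $k\le m(m+1)/2$. By Straszewicz's theorem,
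$$\psi_j(y)\psi_j(z)=0\ \text{ for all }j\quad\Longrightarrow\quad y,z\text{ are disjoint}.\tag{3.6}$$
Taking $z=y$ shows that the $\psi_j$ span $Y^*$.

Suppose that the second alternative of Lemma 3.1 holds. Its vectors $y,z$ are disjoint, by (a) and (3.6). Some $\psi\in\Sigma$ vanishes at both: this follows from (b) if $y\in D\cup(-D)$, and from Lemma 2.3 otherwise. That contradicts $(T)$. Hence $P_\varepsilon$ is stable for small $\varepsilon$, and it is determining by Proposition 3.1(2). ∎

By Proposition 3.1 and Theorem 3.2, $\kappa(D)$ depends neither on $X$ nor on $B$.

Condition $(T)$ is weaker than the covering condition of [11], which would exclude nonzero disjoint pairs altogether. For instance, let $m=4$ and let $\Sigma$ be a solid circular cylinder. The only two planes which cover its two extreme circles are the planes of those circles. They do not meet in $\Sigma$, so $(T)$ holds.

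The next theorem shows that the largest finite value of $\kappa(D)$ in dimension $m$ is $m^2/2+O(m)$.

**Theorem 3.3.** For every $m\ge6$ there is a pointed polyhedral cone $D\subset\mathbb R^m$ with nonempty interior such that
$$\frac{(m-3)(m-4)}2\le\kappa(D)<\infty.$$

**Proof.** *Step 1: The cone.* Put $d=m-3$ and $N=d(d-1)/2\ge3$. Label the vertices of a regular $N$-gon on the unit circle of $\mathbb R^2$ as $w_{ij}$, $1\le i<j\le d$. Fix $r$ with $\cos(\pi/N)<r<1$, and put
$$\tau=\frac15\Big(1-\frac{\cos(\pi/N)}r\Big)\in\Big(0,\frac15\Big).$$
Choose a regular polygon centered at $0$, with at least five vertices, which lies in the open unit disc and contains the closed disc of radius $r$. Let $Q$ be its vertex set.

Write the points of $\mathbb R^2\times\mathbb R^d$ as $(u,v)$, and let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$. Let $S$ consist of the points
$$(u,\pm b_i)\quad(u\in Q,\ 1\le i\le d),\qquad a_{ij}=(w_{ij},\ \tau(b_i+b_j))\quad(i<j).$$
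Let $Y$ be the $m$-dimensional space of affine functions on $\mathbb R^2\times\mathbb R^d$, and put $D=\{y\in Y:y\ge0\text{ on }S\}$. The set $S$ affinely spans the whole space, so $D$ is pointed. With $e=1$, the set $\Sigma$ consists of the evaluations at the points of $\operatorname{conv}S$.

The point $a_{ij}$ is the unique maximizer of $\langle w_{ij},u\rangle$ on $S$. The set $Q\times\{\pm b_i\}$ is the vertex set of the face on which $\pm v_i$ is largest. Hence $E$ is identified with $S$.

*Step 2: $\kappa(D)<\infty$.* By Theorem 3.2, it is enough to exclude nonzero $y,z\in Y$ with $yz=0$ on $S$. Suppose that such a pair exists.

For each $c\in\{\pm b_1,\dots,\pm b_d\}$, one of $y,z$ has three zeros in $Q\times\{c\}$, and therefore vanishes on the plane $\mathbb R^2\times\{c\}$. Neither function can vanish on all $2d$ planes. So each vanishes on at least one of them, and both depend only on $v$.

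The nonzero polynomial $h(v)=y(v)z(v)$ has degree at most two and vanishes at every $\pm b_i$. Hence it has no linear term, and the coefficient of each $v_i^2$ is $-h(0)$. If $h(0)=0$, the equations $h(\tau(b_i+b_j))=0$ would remove the mixed terms too. Thus $h(0)\neq0$.

After rescaling, $y=1+\lambda$ and $z=1-\lambda$ with $\lambda$ linear. Then $|\lambda(b_i)|=1$ for all $i$, while $\tau|\lambda(b_1+b_2)|=1$. This is impossible, since $2\tau<1$.

*Step 3: A direction can be small at only one of the points $a_{ij}$.* Let $p\in\operatorname{int}D$. Rescaling $p$ does not affect which vectors have equal intervals $I_p$, so we may assume that
$$p(u,v)=1+\langle\mu,u\rangle+\langle\nu,v\rangle.$$
The set $\operatorname{conv}S$ contains $(0,\pm b_i)$ and all $(u,0)$ with $|u|\le r$. Hence $|\nu_i|\le1$ and $|\mu|\le1/r$.

The sum of two different vertices of the $N$-gon has length at most $2\cos(\pi/N)$. Therefore two different points $a,a'$ among the $a_{ij}$ satisfy
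$$p(a)+p(a')\ge2-\frac{2\cos(\pi/N)}r-4\tau=6\tau.$$
So $p(a_{ij})<3\tau$ for at most one pair $i<j$.

*Step 4: $\kappa(D)\ge N$.* Let $P$ consist of fewer than $N$ directions, normalized as above. By Step 3, there is a pair $i<j$ with $p(a_{ij})\ge3\tau$ for all $p\in P$. Put
$$y_t=v_j+tv_i,\qquad 0\le t\le\tfrac12\min\Big\{1,\ \min_{p\in P,\,a\in S}p(a)\Big\}.$$
Fix $p\in P$. At $a_{ij}$ we have $|y_t|/p\le(1+t)/3\le\frac12$. At every other point of $S$ with $v_i\ne0$ we have $v_j=0$, and so $|y_t|/p\le t/p\le\frac12$.

On the other hand, for $s=\pm1$ the average of $p$ over $Q\times\{sb_j\}$ is $1+s\nu_j\le2$. Hence $sy_t/p\ge\frac12$ at some point of this set.

It follows that both maxima $\xi_p(\pm y_t)$ can be taken over the points of $S$ with $v_i=0$. There $y_t$ does not depend on $t$. Thus $I_p(y_t)=I_p(y_0)$ for all $p\in P$, and $P$ is not determining. ∎

We turn to the lower bound in Theorem 3.2. The cone $D$ is *strictly convex* if each supporting hyperplane meets it in at most a ray. It is *smooth* if it has exactly one supporting hyperplane at each nonzero boundary point.

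**Theorem 3.4.** Let $2\le m=\dim Y<\infty$. If $D$ is strictly convex or smooth, then $\kappa(D)=m$, and there is a stable set of $m$ directions.

**Proof.** We first find a basis $\psi_1,\dots,\psi_m$ of $Y^*$ consisting of exposed points of $\Sigma$ with $\dim L(\psi_j)=1$. If $D$ is strictly convex, any basis of exposed points will do.

Let $D$ be smooth. Every relative boundary point $\psi$ of $\Sigma$ vanishes at some nonzero $q\in D$, and by smoothness $q$ exposes $\psi$. The condition $\dim L(\psi)=1$ says that $\Sigma$ has a unique supporting hyperplane at $\psi$ within its affine hull. Such points are dense in the relative boundary [16, Section 2.2], so they contain a basis of $Y^*$.

Let $q_j$ expose $\psi_j$, so that $L(\psi_j)=\mathbb Rq_j$. Suppose that $y,z$ are as in Lemma 3.1, and choose $j$ with $\psi_j(z)\ne0$. By (a), $y$ is a nonzero multiple of $q_j$. By (b), some $\psi\in\Sigma$ vanishes at $q_j$ and at $z$. But then $\psi=\psi_j$, a contradiction. Hence $P_\varepsilon$ is stable for small $\varepsilon$, and Theorem 3.2 gives $\kappa(D)=m$. ∎

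The directions in Theorem 3.4 were chosen specially. Up to linear isomorphism, only one cone in each dimension allows an arbitrary choice.

**Theorem 3.5.** Let $2\le m=\dim Y<\infty$. Every basis of $Y$ contained in $\operatorname{int}D$ is determining if and only if $D$ is linearly isomorphic to the Lorentz cone $\{(t,u)\in\mathbb R\times\mathbb R^{m-1}:t\ge|u|\}$.

**Proof.** *Necessity.* We reduce to the situation of Brunn's characterization of ellipsoids by the midpoints of parallel chords (see [17]), and include the remaining argument.

The linear automorphisms of $D$ fixing $e$ preserve $\|\cdot\|$ and form a compact group $G$. Choose a $G$-invariant inner product, with norm $|\cdot|$. Let $u\neq0$ be orthogonal to $e$, let $t$ be the midpoint of $I_e(u)$, and put $y=u-te$. Then $\xi_e(y)=\xi_e(-y)=\|y\|>0$, so $y\notin D\cup(-D)$.

The directions in
$$Z=\{p\in\operatorname{int}D:\xi_p(y)=\xi_p(-y)\}$$
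do not distinguish $y$ from $-y$. By Proposition 3.1(1), $Z$ contains no basis. So $Z$ lies in a linear hyperplane $H$, and $e\in H$.

A line parallel to $y$ through a point of $\operatorname{int}D$ meets $D$ in a compact segment $[p-\lambda y,p+\lambda y]$, where $\lambda>0$ and $p\in\operatorname{int}D$. Here $\xi_p(y)=\xi_p(-y)=1/\lambda$, so $p\in H$. Thus $\operatorname{int}D\subset H+\mathbb Ry$, which implies $y\notin H$.

Let $R$ be the linear involution which fixes $H$ pointwise and sends $y$ to $-y$. It preserves each of these segments, so $R\in G$. Consequently $\langle y,e\rangle=\langle Ry,Re\rangle=-\langle y,e\rangle$. Hence $t=0$ and $y=u$, and $R$ is the orthogonal reflection in $u^\perp$.

These reflections generate the orthogonal group of $e^\perp$. Since $\xi_e$ is $G$-invariant, there is $c>0$ with $\xi_e(-u)=c|u|$ for all $u\in e^\perp$. By (2.1),
$$D=\{te+u:u\in e^\perp,\ t\ge c|u|\}.$$

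*Sufficiency.* Put $[(t,u),(t',u')]=tt'-\langle u,u'\rangle$. If $y\notin\mathbb Rp$, the two endpoints of $I_p(y)$ are the two roots $\lambda$ of $[\lambda p-y,\lambda p-y]=0$. So the midpoint of $I_p(y)$ is $[p,y]/[p,p]$, and this is also true for $y\in\mathbb Rp$. The form is nondegenerate, so these numbers determine $y$ when $p$ runs through a basis. Now apply Proposition 3.1(2). ∎

We close the section with several common ordering cones.

**Proposition 3.2.** Let $3\le m=\dim Y<\infty$.

(1) If $D$ is polyhedral with at most $2m-2$ facets, then $\kappa(D)=\infty$. In particular, $\kappa(\mathbb R^m_+)=\infty$.

(2) If $\Sigma$ has $2m-1$ exposed points of which any $m$ are linearly independent, then $\kappa(D)\le2m-1$.

(3) If $m=3$, then $\kappa(D)=\infty$ for polyhedral cones with three or four facets, and $3\le\kappa(D)\le5$ for all other cones.

(4) If $D$ is the cone of real symmetric positive semidefinite $n\times n$ matrices, so that $m=n(n+1)/2$, then $m\le\kappa(D)\le m+n-1$.

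**Proof.** (1) The number of facets is $|E|$. Choose a basis $\psi_1,\dots,\psi_m$ of $Y^*$ in $E$, and let $y_1,\dots,y_m$ be the dual basis. If $|E|=m$, then $y_1,y_2$ are disjoint and $\psi_3$ vanishes at both.

If $|E|>m$, a further point of $E$ is not a nonnegative combination of the $\psi_j$. Hence some $y_i$ lies outside $D\cup(-D)$. At most $|E|-(m-1)\le m-1$ points of $E$ are nonzero at $y_i$, and these have a common zero $z\neq0$. Then $y_i,z$ are disjoint and Lemma 2.3 applies. In both cases $(T)$ fails.

(2) Property (a) of Lemma 3.1 would force $m$ of the given functionals to vanish at $y$, or $m$ of them to vanish at $z$. Both are impossible.

(3) If $|E|\le4$, use (1). Otherwise $\Sigma$ has at least five exposed points. No three of them are collinear, so (2) applies. The lower bound is given by Theorem 3.2.

(4) Let $e$ be the identity matrix. For a unit vector $v$, the functional $\psi_v(y)=v^Tyv$ is exposed by $e-vv^T$, and every $y\in L(\psi_v)$ satisfies $yv=0$.

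Choose $m+n-1$ unit vectors such that any $n$ of them are independent and any $m$ of the corresponding functionals are independent. Such a choice exists, because each requirement is invariant under rescaling of the vectors and excludes only the zeros of a nonzero polynomial. A nonzero matrix $y$ annihilates at most $n-1$ of these vectors. So property (a) of Lemma 3.1 would force $m$ of the functionals to vanish at $z\neq0$, which is impossible. The lower bound is again given by Theorem 3.2. ∎

## 4. CONCLUDING REMARKS

We have treated single-valued maps, whose subdifferentials can be compared point by point. For set-valued maps one might compare the unions $\bigcup_{y\in F(x)}\partial_HF(x,y)_p$. When $3\le m=\dim Y<\infty$, these unions do not determine the map even if all directions are used.

To see this, take a basis $\psi_1,\dots,\psi_m$ of $Y^*$ in $\operatorname{int}D^+$, with dual basis $y_1,\dots,y_m$. Put $K=\{y:\psi_i(y)\ge0\text{ for all }i\}$ and
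$$F_t(x)=x(y_1-y_2+ty_3)+K,\qquad x\in\mathbb R.$$
For small $t\ge0$ we have $\psi_3-t\psi_1\in D^+$. Lemma 2.1 then shows that the union equals $[-1/\psi_2(p),\,1/\psi_1(p)]$ for all $x$ and $p$. Yet $F_t(0)=K$ for every $t$, while $F_t(1)$ varies with $t$.

Two exact values are not settled here. Theorems 3.2 and 3.3 give the largest finite value of $\kappa(D)$ in dimension $m$ only up to a term of order $m$. Proposition 3.2 gives the value for the $n\times n$ semidefinite cone only up to an additive term $n-1$.
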